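# The value of unlabeled data in kernel regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with a bounded Mercer kernel from $m$ labeled and $n$ unlabeled examples, under a source condition of order $0<r\le 1$ and an arbitrary upper bound on the eigenvalues of the integral operator. We determine the minimax risk for all $m$ and $n$, up to one factor $\log m$. Up to the same factor, its largest possible ratio to the risk of a learner who knows the marginal distribution is $1+\sqrt m/(m+n)^r$. Thus unlabeled data can give a polynomial gain exactly when $r<1/2$, and about $m^{1/(2r)}$ of them are then necessary and sufficient to replace the marginal. A polynomial time algorithm, built from windows centered at sample points, attains this ratio up to logarithms.

*Keywords:* Semi-supervised learning; Least squares regression; Reproducing kernel Hilbert spaces; Minimax risk; Source condition

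## 1. Introduction

Inputs are often cheap while labels are expensive. Semi-supervised learning hopes that a large sample of inputs can make up for a small sample of labels. A theory of it should say when this happens, how large the gain is, and how many inputs are needed.

For classification, Ben-David, Lu and Pál [4] conjectured that, without assumptions linking labels to inputs, knowing the marginal distribution saves only a constant factor. A logarithmic separation was proved in [13], and [14] examines when the learning rate can change. In regression, gains are known under cluster assumptions [2,22].

In kernel regression a link between labels and inputs is already present. The source condition $f_\rho\in\operatorname{Range}(L_K^r)$ [23] measures regularity by an operator that depends on the marginal. Lv and Feng [17] proposed to use unlabeled data in this framework, by weighting regularized least squares with a Parzen window density estimator. Their learning rate, however, does not involve the number of unlabeled examples.

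Other work also leaves the benefit undecided. Caponnetto and Yao [8] and Blanchard and Krämer [5] use unlabeled data to extend the rates of [7] to $r<1/2$. Under embedding conditions, the same rates hold without such data [24,25]. Kim and Kim [15] obtain a bound that improves with unlabeled data, and note that their slower supervised rate need not be intrinsic. These works assume polynomial eigenvalue decay or a corresponding capacity condition. Blanchard and Mücke [6] allow more general spectra, for supervised learning with $r>1/2$ and a doubling condition on the eigenvalues. We answer the three questions above without any regularity of the spectrum.

Let $X$ be a compact subset of a Euclidean space, and let $K$ be a Mercer kernel on $X$ with $K(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H_K$. Let $\rho$ be a probability measure on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho$. The operator
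$$L_Kf=\int_XK(\cdot,z)f(z)\,d\rho_X(z)$$
on $L^2_{\rho_X}$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, and orthonormal eigenfunctions $\varphi_j$. Since $\sum_j\lambda_j\le1$, we always have $\lambda_j\le1/j$.

**Definition 1.** An *envelope* is a nonincreasing sequence $\mu=(\mu_j)_{j\ge1}$ with $\mu_1>0$ and $0\le\mu_j\le1/j$.

**Assumption 1.** We have $\lambda_j\le\mu_j$ for all $j$, and $f_\rho=L_K^rg$ with $\|g\|_{L^2_{\rho_X}}\le1$.

This is the usual source condition. Unlike [17], we assume no density, and $L_K$ is taken with respect to $\rho_X$ itself.

The learner receives $m\ge2$ examples from $\rho$ and $n\ge0$ inputs from $\rho_X$, all independent. The minimax risk is
$$R_\mu(m,n)=\sup_{X,K}\ \inf_{\hat f}\ \sup_\rho\ \mathbb E\|\hat f-f_\rho\|^2_{L^2_{\rho_X}},$$
where $\rho$ satisfies Assumption 1 and $\hat f$ is any estimator, possibly randomized. We write $n=\infty$ when $\hat f$ may depend on $\rho_X$. The most that further unlabeled data can gain is
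$$\Gamma_r(m,n)=\sup_\mu\frac{R_\mu(m,n)}{R_\mu(m,\infty)}\ \ge1 .$$
Throughout, $0<r\le1$, and $c,C$ denote positive constants depending only on $r$.

**Theorem 1.** *For all $m\ge2$ and $n\ge0$,*
$$c\Big(1+\frac{\sqrt m}{(m+n)^r}\Big)\le\Gamma_r(m,n)\le C\Big(1+\frac{\sqrt m}{(m+n)^r}\Big)\log m .$$
*If $r>1/2$ or $n\ge m^{1/(2r)}\log m$, then $\Gamma_r(m,n)\le C$. At the critical exponent, $\Gamma_{1/2}(m,0)\ge c\log m/\log\log m$ for $m\ge16$.*

The largest gain over supervised learning is therefore bounded for $r>1/2$, logarithmic for $r=1/2$, and about $m^{1/2-r}$ for $r<1/2$.

Theorem 1 follows from a formula valid for each envelope. Put $V_0=0$ and
$$V_k=\inf_{l\ge k}\Big\{\frac mk\sum_{k<j\le l}\mu_j^2+\mu_{l+1}\Big\}\le\mu_{k+1},\qquad k\ge1,$$
$$\Psi_\mu(m,n)=\min_{k\ge0}\Big\{\frac km+\Big(\mu_{k+1}^2+\frac{V_k}{m+n}\Big)^r\Big\}.\tag{1.1}$$

**Theorem 2.** *For every envelope, every $m\ge2$ and every $0\le n\le\infty$,*
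$$c\,\Psi_\mu(m,n)\le R_\mu(m,n)\le C\,\Psi_\mu(m,n)\log m .$$
*If $r>1/2$ or $n\ge m^{1/(2r)}\log m$, then $R_\mu(m,n)\asymp\Psi_\mu(m,\infty)$.*

For $\mu_j=j^{-b}$ with $b\ge1$, the order of (1.1) does not depend on $n$. This explains why the gain is not seen under polynomial decay. For a contrasting example, let $M\ge m$ be an integer, and let $\mu^{(M)}$ be the envelope with $\mu_1=1$, $\mu_j=1/M$ for $2\le j\le M$, and $\mu_j=0$ afterwards. Then $V_k=1/M$ for $1\le k\le m/2$, so
$$\Psi_{\mu^{(M)}}(m,n)\asymp\frac1m+\big(M\min\{M,m+n\}\big)^{-r}.\tag{1.2}$$

The estimator behind Theorem 2 uses exhaustive search. The ratio in Theorem 1 can be reached efficiently.

**Theorem 3.** *For every $r$ and $\mu$ there is an estimator, computable at each test point in time polynomial in $m+n$, such that under Assumption 1*
$$\mathbb E\|\hat f-f_\rho\|^2_{L^2_{\rho_X}}\le C\Big(1+\frac{\sqrt m}{(m+n)^r}\Big)R_\mu(m,\infty)\log^5m .$$

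The main tool is a decomposition of the Gram matrix into a low rank part, a sparse part and a part of small norm. It gives access to eigenfunctions whose eigenvalues are far below $1/(m+n)$. Deleting the diagonal of a Gram matrix is a known device [16]. It gives sharp clustering results for sub-Gaussian mixtures [1,19], and the threshold found there underlies our lower bound. For a general kernel, large entries also occur off the diagonal, and the incoherence required in [1,9] can fail. We handle both difficulties by reweighting and pruning the sample.

Section 2 describes the algorithms. Sections 3 and 4 estimate the sample error and the approximation error. Section 5 contains the lower bounds, and the theorems are proved in Section 6.

## 2. Semi-supervised algorithms with windows and pruning

With a nonnegative window, the algorithm of [17] has the form
$$\hat f=\arg\min_{f\in\mathcal H_K}\Big\{\sum_{i=1}^mw_i(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\},\qquad w_i\ge0,\ \lambda>0.\tag{2.1}$$
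No choice of weights attains (1.2) in general.

**Proposition 1.** *For $M\ge m$ there are $K$ and $\rho$ satisfying Assumption 1 with $\mu^{(M)}$ for which (2.1) has risk at least $(4m)^{-2r}/9$. The weights and $\lambda$ may depend on all the data and on $\rho_X$.*

**Proof.** Let $\rho_X$ be uniform on $M$ points, $a=1/(4m)$, $K(x,x')=a+\frac12\mathbf 1_{x=x'}$ and $y\equiv a^r$. The eigenvalues are $a+1/(2M)$, for the constant function, and $1/(2M)$. So Assumption 1 holds.

Write $\hat f=\sum_j\alpha_jK(\cdot,j)$ over the distinct labeled inputs. Let $W_j$ be the total weight at $j$, and put $t=a\sum_j\alpha_j$. The normal equations are $\lambda\alpha_j=W_j(y-t-\alpha_j/2)$. Hence $\alpha_j=\omega_j(y-t)$ with $0\le\omega_j\le2$, which gives $t\le y/3$. Outside the labeled inputs $\hat f=t$, and this set has expected mass $(1-1/M)^m\ge1/4$. □

**The pool.** Let $n<\infty$, $m'=\lfloor m/2\rfloor$, $q=\lfloor(m+n)/m'\rfloor\ge2$ and $N=m'q$. Then $(m+n)/2\le N\le m+n$. Divide $[N]=\{1,\dots,N\}$ into $m'$ groups of size $q$. Place one labeled input at a uniformly random position in each group, place the test point at a uniformly random free position, and fill the remaining positions with other inputs.

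The resulting *pool* $x_1,\dots,x_N$ is an i.i.d. sample, independent of the chosen positions. Put
$$G=(K(x_i,x_j))_{i,j\le N},\qquad\mathbf f=(f_\rho(x_i))_{i\le N}.$$
Let $\tilde{\mathbf y}\in\mathbb R^N$ equal $q$ times the label at the $m'$ labeled positions, and zero elsewhere.

Each algorithm computes a vector $\hat{\mathbf g}\in\mathbb R^N$ from $G$, the labeled positions and their labels. It predicts by the coordinate at the test position. That position is uniform among at least $N/2$ free ones, so
$$\mathbb E\|\hat f-f_\rho\|^2_{L^2_{\rho_X}}\le\frac2N\,\mathbb E|\hat{\mathbf g}-\mathbf f|^2.\tag{2.2}$$
Here $|\cdot|$ is the Euclidean norm. For matrices and operators, $\|\cdot\|$ is the operator norm.

Given an integer $k\ge1$ and $V>0$, set
$$\Lambda=2\log(2N),\quad D=\lceil4\Lambda\rceil\ge12,\quad\theta=\mu_{k+1}+\sqrt{V\Lambda/N},\quad\tau=C_1N\theta,$$
where $C_1\ge1$ is the absolute constant of Proposition 2. A matrix is *$D$-sparse* if each row and each column has at most $D$ nonzero entries. For a matrix $E$ with columns $E_j$, let
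$$\|E\|_D=\max\{\|E\|,\ \sqrt D\max_j|E_j|\}.$$
We write $G_Z$ for the principal submatrix indexed by $Z$.

**Algorithm 1 (spectral cut-off).** Project $\tilde{\mathbf y}$ onto the span of the $k$ leading eigenvectors of $G$. This method is standard; see [8,11].

**Algorithm 2 (search).** Take $V=V_k+m^{-1/r}$.

1. Find a set $Z'\subset[N]$ omitting at most $2kN/m+\Lambda$ indices, and a decomposition $G_{Z'}=A'+E'+S'$ with $\operatorname{rank}A'\le k$, $\|E'\|_D\le2\tau$ and $S'$ $D$-sparse. For definiteness, take the first one in a fixed enumeration of the triples $(Z',A',S')$ with rational entries.
2. Let $U$ be the column space of $A'$, extended by zeros. If there is no decomposition, let $U=\{0\}$.
3. Round the coordinates of each $u\in U$ down to multiples of $1/N$ and clip them to $[-1,1]$. Let $\mathcal G$ be the resulting finite set, and let $\hat{\mathbf g}\in\mathcal G$ minimize the squared error at the labeled positions.

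**Algorithm 3 (pruned windows).** Take $V=\mu_{k+1}+m^{-1/r}$ and
$$s=\lfloor N/(16D)\rfloor,\qquad\eta=1/(16D),\qquad\omega=4\tau^2/\eta .$$
Output zero if $s=0$. Otherwise one round is as follows.

1. Choose a uniformly random set $J\subset[N]$ of $s$ centers. Represent $x_i$ by its window values $\psi_i=(K(x_i,x_j))_{j\in J}$.
2. Start from $I=[N]$. As long as some $i\in I$ violates
$$\psi_i^T\Big(\omega\,\mathrm{Id}+\sum_{l\in I}\psi_l\psi_l^T\Big)^{-1}\psi_i\le\eta,\tag{2.3}$$
delete one such $i$.
3. Let $U$ be the span of the $3kD^2$ leading left singular vectors of $G_{I,J}$, or of all of them if there are fewer, extended by zeros.
4. Color the indices independently and uniformly with $48kD^3$ colors. On each color class, project $\tilde{\mathbf y}$ onto the restriction of $U$ to that class.

Run $2D+1$ independent rounds, take the coordinatewise median, and clip it to $[-1,1]$.

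The reciprocal of the score in (2.3) is a regularized Christoffel function, a known proxy for density [20]. So step 2 follows the idea of [17] that isolated points should count less, and applies it to the construction of features. Pruning by such scores goes back to [12].

## 3. Sample error estimate

We use the following form of Rudelson's inequality [21]. For a real random variable, write $[\,\cdot\,]_p$ for its $L^p$ norm.

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ be independent bounded random vectors in a separable Hilbert space. Put $\hat\Sigma=\sum_i\xi_i\otimes\xi_i$, $\Sigma=\mathbb E\hat\Sigma$ and $\kappa=[\max_i|\xi_i|^2]_\Lambda$. Then, with absolute constants,*
$$\big[\|\hat\Sigma-\Sigma\|\big]_\Lambda\le C\big(\sqrt{\Lambda\kappa\|\Sigma\|}+\Lambda\kappa\big),\qquad\big[\|\hat\Sigma\|\big]_\Lambda\le2\|\Sigma\|+C\Lambda\kappa .$$

**Proof.** Call the first left side $\delta$. Symmetrize, and apply the noncommutative Khintchine inequality on the span of the $\xi_i$, whose dimension is at most $N\le e^\Lambda$. This gives
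$$\delta\le C\sqrt\Lambda\,\big[\max_i|\xi_i|\,\|\hat\Sigma\|^{1/2}\big]_\Lambda\le C\sqrt{\Lambda\kappa(\delta+\|\Sigma\|)}.$$
Both bounds follow. □

Put $a(x)=(\sqrt{\lambda_j}\varphi_j(x))_{j\le k}$ and $B(x,z)=K(x,z)-a(x)^Ta(z)$. Let $A=(a(x_i)^Ta(x_j))_{i,j\le N}$. By Mercer's theorem, for almost every $x$ we have $|a(x)|\le1$ and, for every $l\ge k$,
$$v(x):=\int B(x,z)^2d\rho_X(z)=\sum_{j>k}\lambda_j^2\varphi_j(x)^2\le\sum_{k<j\le l}\lambda_j^2\varphi_j(x)^2+\mu_{l+1}.\tag{3.1}$$

**Proposition 2.** *Let $Z=\{i:v(x_i)\le V\}$. For a suitable absolute constant $C_1$, with probability at least $1-1/N$,*
$$G_Z=A_Z+E+S,\qquad\|E\|_D\le\tau,\qquad S\text{ is }D\text{-sparse}.$$

**Proof.** Let $B_0(x,z)=B(x,z)$ if $v(x),v(z)\le V$, and $B_0(x,z)=0$ otherwise. Put $b^2=NV/\Lambda$ and $B_1=B_0\mathbf 1_{|B_0|\le b}$. The operator with kernel $B_0$ has norm at most $\mu_{k+1}$. Also $\int|B_0-B_1|(x,z)\,d\rho_X(z)\le V/b$ for every $x$. By the Schur test, the operator with kernel $B_1$ has norm at most $\theta$.

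Let $E_{ij}=B_1(x_i,x_j)\mathbf 1_{i\ne j}$, and let $S$ be the remainder on $Z$. Given $x_i$, the variable
$$Y_i=\sum_{j\ne i}\min\{1,B_0(x_i,x_j)^2/b^2\}$$
is a sum of independent terms in $[0,1]$ with total mean at most $\Lambda$. Thus $\mathbb Ee^{Y_i}\le e^{2\Lambda}$, and $\max_iY_i\le3\Lambda$ except with probability $Ne^{-\Lambda}$. On this event $S$ is $D$-sparse, and $D|E_j|^2\le3DNV\le15N^2\theta^2$ for all $j$.

It remains to bound $\|E\|$. Let $(z_j)$ be an independent copy of the pool, and put $F=(B_1(x_i,z_j))_{i,j}$. If $P$ is the coordinate projection onto a uniformly random subset of $[N]$, then $E=4\,\mathbb E_P\,PE(\mathrm{Id}-P)$. For fixed $P$, the matrix $PE(\mathrm{Id}-P)$ has the law of $PF(\mathrm{Id}-P)$. Hence $[\|E\|]_{2\Lambda}\le4[\|F\|]_{2\Lambda}$.

Given $(z_j)$, the rows $\xi_i$ of $F$ are i.i.d. Their second moment matrix has the same norm as $\sum_jB_1(\cdot,z_j)\otimes B_1(\cdot,z_j)$ on $L^2_{\rho_X}$. By Lemma 1, this norm is at most $2N\theta^2+C\Lambda V$ in $L^\Lambda$.

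As above, $\mathbb E\exp(\max_i|\xi_i|^2/b^2)\le Ne^{2\Lambda}$, so $[\max_i|\xi_i|^2]_\Lambda\le C\Lambda b^2=CNV$. Applying Lemma 1 again, conditionally on $(z_j)$, we obtain
$$\big[\|F\|^2\big]_\Lambda\le2N(2N\theta^2+C\Lambda V)+C\Lambda NV\le CN^2\theta^2 .$$
By Markov's inequality, $\|E\|\le C_1N\theta$ except with probability $e^{-2\Lambda}$. □

The next lemma accounts for the labels. Its second part is Barron's argument [3].

**Lemma 2.** *Condition on the pool.*

(i) *For a fixed orthogonal projection $P$, $\ \mathbb E|P(\tilde{\mathbf y}-\mathbf f)|^2\le q\operatorname{rank}P$.*

(ii) *If $\hat{\mathbf g}$ minimizes the labeled squared error over a fixed finite set $\mathcal G\subset[-1,1]^N$, then*
$$\mathbb E|\hat{\mathbf g}-\mathbf f|^2\le2\min_{\mathbf g\in\mathcal G}|\mathbf g-\mathbf f|^2+64q\log|\mathcal G| .$$

**Proof.** (i) The vector $\tilde{\mathbf y}$ has mean $\mathbf f$. Its blocks on the groups are independent, and each has second moment matrix at most $q\,\mathrm{Id}$.

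(ii) If group $t$ has label $y$ at position $i$, put $\xi_t(\mathbf g)=(g_i-y)^2-(f_i-y)^2$. Its mean $e_t$ is the average of $(g_i-f_i)^2$ over the group. Moreover $|\xi_t|\le4$ and $\mathbb E\xi_t^2\le16e_t$. From $e^x\le1+x+x^2$ for $|x|\le1$ we get $\mathbb Ee^{-\xi_t/32}\le e^{-e_t/64}$. Therefore
$$\mathbb E\exp\Big(\frac{|\mathbf g-\mathbf f|^2}{64q}-\frac1{32}\sum_t\xi_t(\mathbf g)\Big)\le1 .$$
Summing over $\mathcal G$ and using Jensen's inequality, the exponent at $\hat{\mathbf g}$ has mean at most $\log|\mathcal G|$. Finally, $\mathbb E\sum_t\xi_t(\hat{\mathbf g})\le|\mathbf g-\mathbf f|^2/q$ for each $\mathbf g\in\mathcal G$. □

## 4. Approximation error estimate

Suppose $r\le1/2$, $t>0$ and $t\ge\mu_{k+1}$. Let $f_t$ be the part of the eigenfunction expansion of $f_\rho$ with $\lambda_j>t$. Assumption 1 gives
$$f_t=\beta^Ta(\cdot),\qquad\|f_t\|_K^2=|\beta|^2\le t^{2r-1},\qquad\mathbb E|\mathbf f_t-\mathbf f|^2\le Nt^{2r},\tag{4.1}$$
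where $\mathbf f_t$ is the vector of values of $f_t$ on the pool.

**Proposition 3.** *For $0<r\le1$, Algorithm 1 has risk at most $C\big(k/m+\mu_{k+1}^{2r}+(\Lambda/N)^{2r}\big)$.*

**Proof.** On $\mathcal H_K$, let $T=\mathbb EK_x\otimes K_x$ and $\hat T=N^{-1}\sum_iK_{x_i}\otimes K_{x_i}$, where $K_x=K(\cdot,x)$. Take $\lambda=C\Lambda/N$ with $C$ large, and apply Lemma 1 to $N^{-1/2}(T+\lambda)^{-1/2}K_{x_i}$. Except with probability $e^{-\Lambda}$,
$$\tfrac12(T+\lambda)\preceq\hat T+\lambda\preceq\tfrac32(T+\lambda).$$

Let $P$ be the projection used by the algorithm, and let $\Pi$ project onto the orthogonal complement of the corresponding eigenvectors of $\hat T$. Put $t=\mu_{k+1}+\lambda$. On the above event, $\|\Pi\hat T\Pi\|\le\frac32t$ and $\|\Pi T\Pi\|\le3t$. So every $h\in\mathcal H_K$, with pool values $\mathbf h$, satisfies
$$|\mathbf h-P\mathbf h|^2\le\tfrac32Nt\,\|\Pi h\|_K^2 .$$

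For $r\le1/2$, take $h=f_t$ and use (4.1). For $r>1/2$, take $h=f_\rho=T^{r-1/2}h_0$ with $\|h_0\|_K\le1$. Jensen's inequality gives $\langle T^{2r-1}u,u\rangle\le\langle Tu,u\rangle^{2r-1}$ for unit vectors $u$, so $\|\Pi h\|_K^2\le(3t)^{2r-1}$.

In both cases $\mathbb E|\mathbf f-P\mathbf f|^2\le CNt^{2r}+Ne^{-\Lambda}$. Now use Lemma 2(i) and (2.2). □

For Algorithm 2 we show that any two admissible decompositions nearly agree on most rows.

**Lemma 3.** *Let $\Delta=E+S$ have rank at most $2k$, where $S$ is $2D$-sparse. After deleting at most $8kD$ rows, $\Delta$ has norm at most $5\|E\|_D$.*

**Proof.** We first construct the coherence reducing weights of [10]. Let $c_i^T$ be the rows of $\Delta$. For $\delta>0$, minimize the coercive function
$$\log\det\Big(\delta\,\mathrm{Id}+\sum_ie^{-t_i}c_ic_i^T\Big)+\frac1{4D}\sum_it_i$$
over $t_i\ge0$, and put $w_i=e^{-t_i}$. At a minimizer, the numbers $w_ic_i^T(\delta\,\mathrm{Id}+\sum_lw_lc_lc_l^T)^{-1}c_i$ are at most $1/(4D)$, with equality when $w_i<1$. Their sum is at most $2k$.

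Let $\delta\to0$ along a convergent subsequence. We obtain weights in $[0,1]$, at most $8kD$ of them different from $1$, such that
$$w_iu_i^2\le\frac1{4D}\sum_lw_lu_l^2$$
for every $u$ in the column space of $\Delta$.

Take $u$ to be the $j$th column. The support of $S_j$ carries at most half of $\sum_lw_lu_l^2$, and $u=E_j$ off this support. Hence $\sum_lw_lu_l^2\le2|E_j|^2$. On the rows with $w_i=1$, the column $S_j$ therefore has norm at most $(1+\sqrt2)|E_j|$.

By Cauchy–Schwarz, a matrix $S$ with at most $p$ nonzero entries in each row satisfies
$$\|S\|\le\sqrt p\,\max_j|S_j| .\tag{4.2}$$
So $S$ has norm at most $(2+\sqrt2)\|E\|_D$ on those rows. □

**Proposition 4.** *For $r\le1/2$, Algorithm 2 has risk at most*
$$C\Lambda\Big(\frac km+\Big(\mu_{k+1}^2+\frac{V_k}{m+n}\Big)^r\Big).$$

**Proof.** Choose $l$ for which the expression defining $V_k$ is at most $V$. By (3.1) and Markov's inequality, $\rho_X(v>V)\le k/m$. Hence $\mathbb Ee^{N-|Z|}\le e^{2kN/m}$, and $N-|Z|\le2kN/m+\Lambda$ except with probability $e^{-\Lambda}$.

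Work on this event and that of Proposition 2. Rational approximation of $A_Z$ and $S$ shows that the search succeeds. On $Z\cap Z'$ we have $A-A'=(E'-E)+(S'-S)$. Lemma 3 gives a set $Z''\subset Z\cap Z'$ with
$$N-|Z''|\le Ck\Lambda N/m,\qquad\|A_{Z''}-A'_{Z''}\|\le15\tau .$$

Let $\Phi$ be the matrix with rows $a(x_i)^T$, $i\in Z''$, so that $A_{Z''}=\Phi\Phi^T$. Let $\Pi$ project onto the orthogonal complement of the column space of $A'_{Z''}$. Using (4.1) with $t=\theta$,
$$|\Pi\Phi\beta|^2\le\|\Pi(A_{Z''}-A'_{Z''})\Pi\|\,|\beta|^2\le15C_1N\theta^{2r}.$$
So some $u\in U$ is within this squared distance of $\mathbf f_\theta$ on $Z''$. After rounding and clipping, each coordinate outside $Z''$ has squared error at most $4$. Including the failure events,
$$\frac1N\,\mathbb E\min_{\mathbf g\in\mathcal G}|\mathbf g-\mathbf f|^2\le C\big(k\Lambda/m+\theta^{2r}\big).$$

The rounded vector is determined by $2N^2$ affine inequalities on $U$, and $\dim U\le k$. Hence $|\mathcal G|\le(2N^2+1)^k\le e^{k\Lambda}$. Lemma 2(ii), (2.2) and the definition of $\theta$ finish the proof. □

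We turn to Algorithm 3. By (3.1) with $l=k$, we now have $Z=[N]$ almost surely. In the next two lemmas we fix a pool with $G=A+E+S$ as in Proposition 2, and assume $s\ge1$. Then $N/s\le32D$. Call row $i$ *clean* if $S_{ij}=0$ for all $j\in J$.

**Lemma 4.** *For every $J$, the pruned set $I$ has the following properties.*

(i) *At most $CkD^2$ clean rows lie outside $I$.*

(ii) *We have $G_{I,J}=A_{I,J}+E^*+S^*$, where $\|E^*\|\le9D\tau$, and $S^*$ has at most $2kD^2$ nonzero columns and at most $2kD^3$ nonzero rows.*

**Proof.** Call a set $I'$ *flat* if (2.3) holds throughout $I'$, with $I'$ in place of $I$. Equivalently,
$$(\psi_i^Th)^2\le\eta\big(|G_{I',J}h|^2+\omega|h|^2\big)\qquad(i\in I',\ h\in\mathbb R^J).$$
Adding rows only increases the right side. So pruning never deletes a member of a flat set.

(i) Apply the same pruning to the clean rows of $A_{\cdot,J}$, with threshold $\eta/8$. For the current set $I'$, each deletion multiplies
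$$\det(\mathrm{Id}+\omega^{-1}A_{I',J}^TA_{I',J})$$
by at most $1-\eta/8$. This determinant starts below $(1+N^2/\omega)^k$ and stays at least $1$. Since $\omega\ge V\ge m^{-1/r}$, there are at most $CkD^2$ deletions.

For the final set $I'$ we have $|G_{I',J}h|^2+\omega|h|^2\ge\frac12(|A_{I',J}h|^2+\omega|h|^2)$. Therefore, for $i\in I'$,
$$(\psi_i^Th)^2\le\frac\eta4\big(|A_{I',J}h|^2+\omega|h|^2\big)+2\tau^2|h|^2\le\eta\big(|G_{I',J}h|^2+\omega|h|^2\big).$$
Thus $I'$ is flat, and $I'\subset I$.

(ii) Call a column of $S_{I,J}$ *large* if its squared norm exceeds $\omega$. Suppose there are more than $2kD^2$ large columns. The support of one column meets those of at most $D^2$ columns, itself included. So we can select $2k$ large columns with disjoint supports.

The vectors $h$ supported on these columns with $A_{I,J}h=0$ form a space of dimension at least $k$. For such $h$, the vector $u=S_{I,J}h$ satisfies $\omega|h|^2\le|u|^2$. It follows that $|E_{I,J}h|^2\le\frac\eta4|u|^2$ and $|G_{I,J}h|^2\le2|u|^2$. Flatness of $I$ gives
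$$u_i^2\le2(\psi_i^Th)^2+2|E_{I,J}h|^2\le7\eta|u|^2 .$$
These vectors $u$ form a space of dimension at least $k$, supported on at most $2kD$ rows. The orthogonal projection onto it has trace at most $14kD\eta<k$, a contradiction.

Let $S^*$ consist of the large columns. By (4.2), the rest of $S_{I,J}$ has norm at most $\sqrt{D\omega}=8D\tau$. □

The next estimate uses exchangeability in the manner of [18]. Take $\beta$ from (4.1) with $t=\theta$.

**Lemma 5.** *For $r\le1/2$ there are $h\in\mathbb R^J$ and $\Omega_1\subset[N]$, depending on $J$, such that $|h|^2\le\theta^{2r-2}/s$ and*
$$\mathbb E_J|\Omega_1|\le kD^3,\qquad\mathbb E_J\sum_{i\notin\Omega_1}(\mathbf f_\theta-A_{\cdot,J}h)_i^2\le5N\theta^{2r}.$$

**Proof.** Write $a_i=a(x_i)$ and $T_J=s\theta\,\mathrm{Id}+\sum_{j\in J}a_ja_j^T$. Put $h_j=a_j^TT_J^{-1}\beta$. Then $|h|^2\le|\beta|^2/(s\theta)$. The residual is $e_i=s\theta\,a_i^TT_J^{-1}\beta$, so $\sum_{j\in J}e_j^2\le s\theta|\beta|^2$.

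Let $\ell_i=a_i^TT_J^{-1}a_i$ and $\Omega_1=\{i:\ell_i>1\}$. This set is disjoint from $J$. Choose $i$ uniformly outside $J$, and put $J^+=J\cup\{i\}$. Given $J^+$, the index $i$ is uniform in it. Since $T_{J^+}^{-1}a_i=T_J^{-1}a_i/(1+\ell_i)$,
$$\mathbb E\frac{\ell_i}{1+\ell_i}\le\frac k{s+1},\qquad\mathbb E\frac{e_i^2}{(1+\ell_i)^2}\le\frac{(s\theta)^2}{s+1}\,\mathbb E\,\beta^TT_{J^+}^{-1}\beta\le\theta|\beta|^2 .$$
Thus $\mathbb E|\Omega_1|\le2kN/s\le kD^3$. The squared residuals outside $\Omega_1$ have expected sum at most $(4N+s)\theta|\beta|^2$. □

**Proposition 5.** *For $r\le1/2$, Algorithm 3 has risk at most*
$$C\Lambda^5\Big(\frac{k^2}m+\mu_{k+1}^{2r}+\Big(\frac{\mu_{k+1}}{m+n}\Big)^r\Big).$$

**Proof.** If $s=0$, then $N$ is bounded and the claim is trivial. The failure event of Proposition 2 contributes at most $C/N$. All expectations below are restricted to its complement.

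Consider one round. Let $\Omega_2$ be the set of nonzero rows of $S^*$, and let $\Omega_3$ be the set of clean rows outside $I$. By Lemma 4(ii), $G_{I,J}$ is within $9D\tau$ of a matrix of rank at most $3kD^2$. So the projection $u$ of $G_{I,J}h$ onto $U$ is within $18D\tau|h|$ of $A_{I,J}h$ on $I\setminus\Omega_2$. Lemma 5 and (4.1) give
$$\mathbb E\sum_{i\in I\setminus(\Omega_1\cup\Omega_2)}(u_i-f_i)^2\le CD^3N\theta^{2r}.\tag{4.3}$$

Call $i$ *served* if $i\in I$ and its color does not occur in $\Omega_1\cup\Omega_2$. The output of the round is $\mathbf g=P\tilde{\mathbf y}$, where $P$ is an orthogonal projection of rank at most $144k^2D^5$. Given the pool, $P$ is independent of the labels and their positions. On the served rows of a color class, $P\mathbf f$ is at least as close to $\mathbf f$ as $u$ is. By (4.3) and Lemma 2(i),
$$\frac1N\,\mathbb E\sum_{i\text{ served}}(g_i-f_i)^2\le C\big(D^3\theta^{2r}+k^2D^5/m\big).\tag{4.4}$$

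Now condition on the pool, the labels and their positions, so that the rounds are i.i.d. A fixed row $i$ can fail to be served in three ways.

- It is not clean. This has probability at most $Ds/N\le1/16$.
- It shares its color with another row of $\Omega_1\cup\Omega_2$. This has probability at most $3kD^3/(48kD^3)=1/16$.
- It lies in $\Omega_1\cup\Omega_2\cup\Omega_3$. This set has expected size at most $CkD^3$, so the probability is at most $1/16$ for all but $CkD^3$ exceptional rows.

Let $\varepsilon_i$ be the conditional mean of $(g_i-f_i)^2\mathbf 1_{i\text{ served}}$. For a row that is not exceptional, Markov's inequality shows that $(g_i-f_i)^2\le16\varepsilon_i$ with probability at least $3/4$. By Hoeffding's inequality, the median satisfies this bound except with probability $e^{-(2D+1)/8}\le e^{-\Lambda}$. After clipping, the conditional mean of $|\hat{\mathbf g}-\mathbf f|^2$ is at most $16\sum_i\varepsilon_i+CkD^3$. Now apply (4.4) and (2.2). □

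## 5. Lower bounds

We begin with the standard bound for a known marginal.

**Proposition 6.** *For $1\le k\le m$, $\ R_\mu(m,\infty)\ge c\min\{k/m,\mu_k^{2r}\}$.*

**Proof.** Let $\rho_X$ be uniform on $k$ points and $K(x,x')=k\mu_k\mathbf 1_{x=x'}$, so that $L_K=\mu_k\mathrm{Id}$. Take labels in $\{\pm1\}$ with mean $\pm b$ at each point, where $b^2=\frac1{16}\min\{k/m,\mu_k^{2r}\}$. All $2^k$ choices satisfy Assumption 1. If two choices differ in one sign, their sample laws have Kullback–Leibler divergence at most $3b^2m/k\le3/16$. Assouad's lemma gives a risk of at least $cb^2$. □

To capture the dependence on $n$, we hide one eigenfunction in a subpopulation of mass $k/m$.

**Proposition 7.** *For $1\le k\le m$ and $0\le n\le\infty$,*
$$R_\mu(m,n)\ge c\min\Big\{\frac km,\ \mu_1^{2r},\ \Big(\mu_{k+1}^2+\frac{V_k}{m+n}\Big)^r\Big\}.$$

**Proof.** In this proof write $N=m+n$ and $\varepsilon=k/m$. By Proposition 6, we may assume that $N<\infty$ and $V_k>2800N\mu_{k+1}^2$. Since $V_k\le\mu_{k+1}$, this implies $\mu_{k+1}<1/N\le\varepsilon$. Put $n_0=\lceil4\varepsilon N\rceil$, so that $n_0+2\le7\varepsilon N$.

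*Step 1: the spectrum.* There is $l>k$ with
$$\sum_{k<j\le l}\mu_j\le2\varepsilon,\qquad H_0:=\sum_{k<j\le l}\mu_j^2\ge\varepsilon V_k/2 .$$
Indeed, if $\sum_{j>k}\mu_j>\varepsilon$, take the first $l$ at which the partial sum reaches $\varepsilon$. Then $\varepsilon\mu_{l+1}\le H_0$, so $V_k\le2H_0/\varepsilon$. Otherwise any large $l$ works, because $\varepsilon V_k\le\sum_{j>k}\mu_j^2$.

In particular $H_0\ge200(n_0+2)\mu_{k+1}^2$, so $l-k\ge n_0+2$. Let $\Sigma$ be the diagonal matrix with entries
$$\nu_j=\frac{\min\{\mu_{k+j},\mu_{k+n_0+2}\}}{64\varepsilon},\qquad1\le j\le l-k,$$
and put $H=\operatorname{tr}\Sigma^2$. Its largest eigenvalue $\nu_1$ has multiplicity at least $n_0+2$. Also $(64\varepsilon)^2H\ge H_0-(n_0+2)\mu_{k+1}^2\ge H_0/2$. Hence
$$\operatorname{tr}\Sigma\le\tfrac1{32},\qquad H\ge100n_0\nu_1^2,\qquad H\ge cV_k/\varepsilon .\tag{5.1}$$
Set $\alpha=\min\{\mu_1/\varepsilon,\frac1{18}\sqrt{H/n_0}\}\le\frac12$. Then $\varepsilon\alpha\ge c\min\{\mu_1,\sqrt{V_k/N}\}$.

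*Step 2: the distributions.* Let $X$ be the unit ball of $\mathbb R^{1+l-k}$, with the linear kernel. Let
$$u=(\sqrt\alpha\,\sigma,\ \Sigma^{1/2}\zeta),$$
where $\sigma$ is a uniform sign and $\zeta$ is an independent standard Gaussian vector. By Markov's inequality, $p=\mathbb P(|u|\le1)\ge15/16$. Put $b^2=\min\{1,(\varepsilon\alpha/2)^{2r}/\varepsilon\}$.

For an orthogonal matrix $O$, define $\rho_O$ as follows. A draw is *active* with probability $\varepsilon$. If it is active and $|u|\le1$, set $(x,y)=(Ou,b\sigma)$. Otherwise set $(x,y)=(0,0)$.

By sign symmetry, the second moment matrix of $O^Tx$ is diagonal. Its first entry is $\varepsilon p\alpha\le\mu_1$, and its $(1+j)$th entry is at most $\varepsilon\nu_j\le\mu_{1+j}$. The regression function $b\langle x,Oe_1\rangle/\sqrt\alpha$ is an eigenfunction with eigenvalue $\varepsilon p\alpha$. Its squared norm is $\varepsilon pb^2\le(\varepsilon p\alpha)^{2r}$. So Assumption 1 holds. It suffices to show that, for Haar distributed $O$, every estimator has average risk at least $\varepsilon b^2/8$.

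*Step 3: a testing problem.* Let $u_0,\dots,u_{n_0}$ be independent copies of $u$. We claim that every rule based on $Ou_0,\dots,Ou_{n_0}$ and $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_{n_0})$ misclassifies $\sigma_0$ with probability at least $1/4$.

Given the $u_i$, the law of $(Ou_i)_i$ depends only on their Gram matrix. We may therefore give the rule $u_1,\dots,u_{n_0}$ together with
$$\alpha\sigma_0\boldsymbol\sigma+W\zeta_0\qquad\text{and}\qquad Q(\zeta_0):=\zeta_0^T\Sigma\zeta_0,$$
where $W$ has rows $(\Sigma\zeta_i)^T$, $1\le i\le n_0$. Almost surely $W$ has full row rank. Put $\Delta=2\alpha W^T(WW^T)^{-1}\boldsymbol\sigma$, so that $W\Delta=2\alpha\boldsymbol\sigma$.

By rotation invariance in $\mathbb R^{n_0}$, $|\Delta|^2$ has the law of $4\alpha^2n_0/|\Pi\Sigma\zeta_1|^2$, where $\Pi$ projects onto the orthogonal complement of the other rows. Given $\Pi$, the denominator has mean at least $H-n_0\nu_1^2$ and variance at most $2\nu_1^2H$. By (5.1) and Chebyshev's inequality, it exceeds $H/2$ with probability at least $3/4$. So $|\Delta|\le1/6$ with at least this probability. Fix such $u_1,\dots,u_{n_0}$.

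After a translation, the two values of $\sigma_0$ give the laws of
$$(W\zeta,\ Q(\zeta))\qquad\text{and}\qquad(W(\zeta+\Delta),\ Q(\zeta)).$$
We compare both with the law of $(W(\zeta+\Delta),Q(\zeta+\Delta))$. For the first, Pinsker's inequality bounds the total variation distance by $|\Delta|/2$.

For the second, note that the top eigenspace of $\Sigma$ contains a plane lying in $\ker W$. This plane is orthogonal to $\Delta$. Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ is the projection onto the plane, and condition on $\zeta''$. The linear statistic is then fixed, and the two quadratic statistics are
$$\nu_1|\zeta'|^2+Q(\zeta'')\qquad\text{and}\qquad\nu_1|\zeta'|^2+Q(\zeta''+\Delta).$$
The variable $|\zeta'|^2$ is exponential with mean $2$, so shifting it by $t$ changes its law by at most $|t|/2$ in total variation. The second distance is therefore at most
$$\frac{\mathbb E|Q(\zeta''+\Delta)-Q(\zeta'')|}{2\nu_1}\le|\Delta|+\frac{|\Delta|^2}2 .$$
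The two laws are thus within $2|\Delta|\le1/3$ of each other. The error probability is at least $\frac34\cdot\frac12\cdot\frac23=\frac14$, as claimed.

*Step 4: the risk.* With probability at least $3/4$, at most $n_0$ of the $N$ training draws are active. In that case the sample can be generated from $(Ou_i,\sigma_i)_{1\le i\le n_0}$ and the independent activity indicators. So at an active test point, the sign of $\hat f$ differs from $\sigma_0$ with probability at least $3/16$. It does so while $|u_0|\le1$ with probability at least $1/8$, and the squared error is then at least $b^2$. The test point is active with probability $\varepsilon$. □

The last example shows that the logarithm in Theorem 2 cannot simply be removed.

**Proposition 8.** *For $r=1/2$ and $m\ge16$,*
$$R_{\mu^{(m)}}(m,0)\ge\frac{c\log m}{m\log\log m}.$$

**Proof.** Let $X=\{1,\dots,m\}$ and $K(x,x')=\mathbf 1_{x=x'}$. Let $t$ be the largest integer with $(2t)^{2t}\le\sqrt m$, so that $t\asymp\log m/\log\log m$.

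Under $\rho_0$, the input is uniform and the label is a fair sign. Under $\rho_j$, the point $j$ has mass $t/m$ and label $1$, while the other points have equal masses and fair labels. The eigenvalues are the masses and $\|f_\rho\|_K\le1$, so Assumption 1 holds.

Suppose an estimator has worst case risk $R\le1/(16\sqrt m)$, since otherwise there is nothing to prove. Then $\mathbb P_0(\hat f(j)\ge\frac12)\le4R$ for some $j$. Under $\rho_j$, with probability at least $1/2$, the point $j$ occurs at most $2t$ times. On that event the likelihood ratio with respect to $\rho_0$ is at most $(2t)^{2t}$. Hence
$$\mathbb P_j(\hat f(j)\ge\tfrac12)\le\tfrac12+4R\sqrt m\le\tfrac34,$$
and $R\ge t/(16m)$. □

## 6. Learning rates and conclusion

Put $\gamma=\sqrt m/(m+n)^r$ and $\Psi_\infty=\Psi_\mu(m,\infty)$. If $k\ge1$ attains $\Psi_\infty$, then $\Psi_\infty\ge1/m$, and so
$$\Big(\frac{\mu_{k+1}}{m+n}\Big)^r\le\frac{\sqrt{\Psi_\infty}}{(m+n)^r}\le\gamma\Psi_\infty .\tag{6.1}$$
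Since $V_0=0$ and $V_k\le\mu_{k+1}$, in all cases
$$\Psi_\infty\le\Psi_\mu(m,n)\le(1+\gamma)\Psi_\infty .\tag{6.2}$$

**Proof of Theorem 2.** For the lower bound, let $k_*$ be the least $k\ge1$ with $(\mu_{k+1}^2+V_k/(m+n))^r\le k/m$. Then $k_*\le m$ and $\Psi_\mu(m,n)\le\min\{\mu_1^{2r},2k_*/m\}$. If $k_*=1$, apply Proposition 6 with $k=1$. Otherwise apply Proposition 7 with $k=k_*-1\ge k_*/2$.

For the upper bounds, the term $k=0$ is attained by $\hat f=0$. If $r>1/2$ or $n\ge m^{1/(2r)}\log m$, then $(\Lambda/N)^{2r}\le C/m$, and Proposition 3 gives $R_\mu(m,n)\le C\Psi_\infty$. This also covers $n=\infty$, because a learner who knows $\rho_X$ can draw unlabeled data.

Now let $r\le1/2$. Discard unlabeled points, if necessary, so that $m+n\le\lceil m^{1/(2r)}\rceil$. By (6.2), this at most doubles $\Psi_\mu(m,n)$. Then $\Lambda\le C\log m$, and Proposition 4 gives the result. □

**Proof of Theorem 1.** The upper bounds follow from Theorem 2 and (6.2). For $r>1/2$ we have $\gamma\le1$, so the lower bound follows from $\Gamma_r\ge1$.

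For $r\le1/2$, take $\mu=\mu^{(M)}$ with $M=\lceil m^{1/(2r)}\rceil$. Theorem 2 and (1.2) give
$$R_\mu(m,\infty)\le C/m,\qquad R_\mu(m,n)\ge c(1+\gamma)/m .$$
For $r=1/2$ we have $M=m$, and Proposition 8 gives the last assertion. □

**Proof of Theorem 3.** Let $k$ attain $\Psi_\infty$. If $k=0$, output zero. If $r>1/2$, use Algorithm 1. In the remaining case, discard unlabeled points as above, which at most doubles $1+\gamma$.

If $k\le\gamma$, use Algorithm 3. Then $k^2/m\le\gamma\Psi_\infty$, so Proposition 5 and (6.1) give a risk of at most $C\Lambda^5(1+\gamma)\Psi_\infty$.

If $k>\gamma$, use Algorithm 1. Then $(m+n)^{-2r}=\gamma^2/m\le\gamma\Psi_\infty$, so Proposition 3 gives a risk of at most $C\Lambda(1+\gamma)\Psi_\infty$.

Finally, $\Psi_\infty\le CR_\mu(m,\infty)$ by Theorem 2. Both algorithms need $N^2$ kernel evaluations and polynomially many inversions and singular value decompositions of matrices of order at most $N$. □

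The three terms in (1.1) have separate meanings. The term $k/m$ is the cost of fitting $k$ coefficients, and $\mu_{k+1}$ measures what is lost by ignoring the others. The term $V_k/(m+n)$ is the cost of finding the $k$ relevant functions, and it is the only one that unlabeled data reduce. By Proposition 1, nonnegative weights on the labeled loss cannot in general realize this gain.

Our lower bounds are worst case over kernels and input dimensions, and a particular kernel may allow smaller risks. Two questions remain open: the exact logarithmic factor for each envelope, and whether the full bound of Theorem 2 can be attained for every envelope in polynomial time.
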